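# Uniqueness of the Community-Rated Contract of a Monopolist Insurer: An Exact Condition for the Premium and the Choice of the Indemnity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under pure community rating, a monopolist insurer sells one contract to agents whose probability of damage it cannot observe. Braouezec and Cagnol proved that the optimal premium is unique under assumptions that include prudence and a convex average probability of damage. For types with a positive continuous density on $(0,1)$, we find the exact condition. The optimal premium is unique for every smooth risk-averse utility and every profitable indemnity if and only if $(1-\theta)H(\theta)$ is nondecreasing, where $H$ is the hazard rate. Under nonincreasing absolute risk aversion, it suffices that $\theta(1-\theta)H(\theta)$ be nondecreasing. We also give conditions under which the premium and the indemnity are jointly unique in a profitable market. They hold for every CARA utility combined with every Beta distribution.

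## 1. Introduction

Community rating forbids an insurer to make the premium depend on the risk of the buyer. In its pure form, the whole community is offered one contract, made of a premium $P$ and an indemnity $R$. The insurer then selects its policyholders only through these two numbers, and a higher premium drives away the best risks first. A regulator who sets the indemnity must anticipate the premium that will follow, so it matters whether the insurer's problem has one solution or several.

Braouezec and Cagnol [4] study this question in the monopoly model of Stiglitz [14], where the type $\theta\in[0,1]$ of an agent is her probability of damage. Their main result, [4, Proposition 3], states that for a given indemnity the optimal premium is unique and obeys the inverse elasticity rule. It rests on four hypotheses:

- the second derivative of the utility is increasing (prudence);
- the density of types is equivalent to a power function at $1$;
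- the average probability of damage $A(\theta)$ of the group $[\theta,1]$ is convex;
- an inequality involving $A'(1)$, sufficient for profitability, holds.

They leave open the uniqueness of the indemnity. They also conjecture that $A$ is strictly convex for Beta distributions with first parameter $\alpha>1$.

The present paper first determines how far their result extends. Let the density be positive and continuous on $(0,1)$, with hazard rate $H$. Theorem 1 shows that the optimal premium is unique for every smooth risk-averse utility and every profitable indemnity *if and only if* $(1-\theta)H(\theta)$ is nondecreasing. This condition is strictly weaker than the convexity of $A$. Under it, the first two hypotheses above are superfluous, and the fourth is necessary as well as sufficient for profitability.

We then restrict preferences. If absolute risk aversion is nonincreasing, the same conclusions hold as soon as $\theta(1-\theta)H(\theta)$ is nondecreasing (Theorem 2). This covers all Beta distributions, including those with $\alpha<1$, to which the result of [4] never applies.

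Finally, we let the insurer choose the indemnity too. No condition on the distribution alone can then give uniqueness (Proposition 1). Theorem 3 shows that the optimal contract of a profitable market is unique if absolute risk aversion is nonincreasing, partial relative risk aversion is strictly increasing, and the log-odds of $A(\theta)$ are convex in the log-odds of $\theta$. We verify this last condition for every Beta distribution, and we also prove the conjecture of [4].

Section 2 reviews related work, and Sections 3 and 4 set up the model. Section 5 treats a given indemnity, Section 6 a free one, and Section 7 the Beta family. Proofs are in the appendices.

## 2. Brief Literature Review

*Monopoly Pricing without Selection.* When cost does not depend on the buyer, uniqueness of the optimal price follows from monotonicity conditions on a rescaled hazard rate of valuations; see [9] and [15]. We borrow the idea of rescaling the hazard rate. In insurance, however, the type drives both the valuation and the cost, and the right scale depends on the class of preferences.

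*Menus of Contracts.* Following [14], Chade and Schlee [5] describe the optimal menu of an unregulated insurer and obtain its shape under a log-concave density and decreasing absolute risk aversion. Hendren [8] characterizes the absence of trade. Log-concavity yields a unique equilibrium in the regulated competitive market of [10]. Uniqueness results for differentiated insurers with mean-variance buyers are given in [6]. None of these papers restricts a monopolist to one contract.

*A Single Contract.* Pricing and product design by firms with market power in selection markets are analyzed in [11] and [16]. The closest work is [4], whose model and notation we adopt. We know of no later weakening of its hypotheses. Besides uniqueness, it establishes the inverse elasticity rule, the first-order condition for the indemnity, and the concavity of the willingness-to-pay under prudence or full coverage.

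## 3. The Model

*3.1. Assumptions*

Agents have wealth $W_0$ and may lose $L\in(0,W_0]$. Throughout, types follow a probability measure $\mu$ on $[0,1]$ whose density $f$ is positive and continuous on $(0,1)$. Only the values of the utility $U$ on $[W_0-L,W_0]$ matter. We write $\lambda=-U''/U'$ for absolute risk aversion.

**Definition 1.** *Let*

- $\mathcal U_1$ *be the set of $\mathcal C^2$ functions on $[W_0-L,W_0]$ with $U'>0$ and $U''<0$;*
- $\mathcal U_2$ *be the set of $\mathcal C^3$ functions in $\mathcal U_1$ for which $\lambda$ is nonincreasing;*
- $\mathcal U_3$ *be the set of functions in $\mathcal U_2$ for which $x\mapsto x\lambda(W_0-L+x)$ is strictly increasing on $[0,L]$.*

The last quantity is the partial relative risk aversion of [12]. The class $\mathcal U_3$ contains all CARA utilities. When $L<W_0$, it contains every $U\in\mathcal U_2$ with nondecreasing relative risk aversion, as postulated by Arrow [2], and in particular all CRRA utilities.

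*3.2. Willingness-to-Pay and Profit*

A contract satisfies $0\le P\le R\le L$, and $I=R-P$ is its net indemnity. Put
$$\ell(P)=U(W_0)-U(W_0-P),\qquad g(I)=U(W_0-L+I)-U(W_0-L).$$
Agent $\theta$ buys when $\theta g(I)\ge(1-\theta)\ell(P)$. For $R>0$, the policyholders thus form the interval $[\bar\theta,1]$, where
$$\bar\theta(P,R)=\frac{\ell(P)}{\ell(P)+g(R-P)}.\tag{1}$$

**Lemma 1.** *Let $U\in\mathcal U_1$, $R\in(0,L]$ and $\vartheta(y)=\bar\theta(Ry,R)$ for $y\in[0,1]$.*

(i) *We have $\vartheta(0)=0$, $\vartheta(1)=1$, $\vartheta'>0$, $\vartheta''>0$, and*
$$\frac1{\vartheta'(1)}=\Xi(R):=\frac{U(W_0)-U(W_0-R)}{R\,U'(W_0-L)}\in(0,1).$$

(ii) *If $U\in\mathcal U_2$, then $\ln\vartheta'$ is convex.*

The willingness-to-pay of agent $\theta$ is $\bar P(\theta,R)=R\,p(\theta)$, where $p=\vartheta^{-1}$ depends on $R$. By (i), it is strictly concave in $\theta$ whether or not agents are prudent. Let
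$$Q(\theta)=\mu([\theta,1]),\qquad H=\frac fQ,\qquad A(\theta)=\frac1{Q(\theta)}\int_\theta^1xf(x)\,dx.$$
We have $\theta<A(\theta)<1$ on $[0,1)$, so $A$ extends continuously by $A(1)=1$. On $(0,1)$, $A'=H\,(A-\theta)>0$. The profit and the elasticity of demand at the segmentation $\theta$ are
$$\Pi(\theta,R)=Q(\theta)\,[\bar P(\theta,R)-RA(\theta)],\qquad \epsilon(\theta)=-H(\theta)\frac{p(\theta)}{p'(\theta)}.$$
The indemnity $R$ is *profitable* if $\hat\Theta(R)=\{\theta:\Pi(\theta,R)>0\}$ is nonempty. The market is *profitable* if some indemnity is.

## 4. Hazard Rates and the Average Probability of Damage

Write $\operatorname{logit}\theta=\ln(\theta/(1-\theta))$, and define
$$K(\theta)=(1-\theta)H(\theta),\qquad h(\theta)=\theta(1-\theta)H(\theta).$$
The function $h$ is the hazard rate of $\operatorname{logit}\theta$. The function $K$ is the hazard rate of $-\ln(1-\theta)$, the Poisson intensity at which at least one accident occurs with probability $\theta$.

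The class of measures in [4, Proposition 3] is denoted $\mathcal M_3$ there, and we continue this numbering.

**Definition 2.** *Let*

- $\mathcal M_4$ *be the set of measures for which $K$ is nondecreasing;*
- $\mathcal M_5$ *be the set of measures for which $h$ is nondecreasing;*
- $\mathcal M_6$ *be the set of measures for which $\operatorname{logit}A(\theta)$ is a convex function of $\operatorname{logit}\theta$.*

Since $h=\theta K$, we have $\mathcal M_4\subset\mathcal M_5$. For $\mu\in\mathcal M_5$, the limit $K_1=\lim_{\theta\to1}K(\theta)\in(0,\infty]$ exists.

**Lemma 2.**

(i) *If $\mu\in\mathcal M_5$, then $A$ is differentiable at $1$ and $A'(1)=K_1/(1+K_1)$, read as $1$ when $K_1=\infty$.*

(ii) *If $A$ is convex, then $\mu\in\mathcal M_4$. The converse is false. In particular, $\mathcal M_3\subsetneq\mathcal M_4$.*

## 5. The Optimal Premium for a Given Indemnity

*5.1. Single-Peaked Profit*

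We first collect the conclusions that we are after.

**Definition 3.** *The pricing problem at $R$ is well behaved if $A'(1)$ exists and the following hold.*

(i) *The indemnity $R$ is profitable if and only if $\Xi(R)<A'(1)$.*

(ii) *In that case, there are $0<\hat\theta_R<\theta_R^*<1$ such that $\hat\Theta(R)=(\hat\theta_R,1)$, and $\Pi(\cdot,R)$ is strictly increasing on $[0,\theta_R^*]$ and strictly decreasing on $[\theta_R^*,1]$.*

(iii) *In that case, $\epsilon(\theta_R^*)<-1$, and $\theta_R^*$ is the only solution in $(0,1)$ of the inverse elasticity rule*
$$\bar P(\theta,R)\Big(1+\frac1{\epsilon(\theta)}\Big)=\theta R.\tag{2}$$

The inequality in (i) is the condition $\partial_\theta\bar P(1,R)<RA'(1)$ of [4]. Differentiating the profit gives
$$\partial_\theta\Pi=R\,[Qp'-f\,(p-\theta)]=R\,Q\,p'\,(1-K\varphi),\qquad \varphi(\theta):=\frac{p(\theta)-\theta}{(1-\theta)p'(\theta)}.\tag{3}$$
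The factor $K$ depends only on the distribution, while $\varphi$ does not depend on it at all.

**Lemma 3.** *Let $U\in\mathcal U_1$ and $R\in(0,L]$.*

(i) *The function $\varphi$ is positive and strictly increasing on $(0,1)$.*

(ii) *If $U\in\mathcal U_2$, then $\varphi(\theta)/\theta$ is strictly increasing on $(0,1)$.*

(iii) *If $\mu\in\mathcal M_5$ and $K\varphi$ is strictly increasing, the pricing problem at $R$ is well behaved.*

*5.2. A Necessary and Sufficient Condition*

**Theorem 1.** *The following statements are equivalent.*

(a) *The function $(1-\theta)H(\theta)$ is nondecreasing on $(0,1)$.*

(b) *The pricing problem is well behaved for every $U\in\mathcal U_1$ and every $R\in(0,L]$.*

(c) *For every $U\in\mathcal U_1$ for which full coverage is profitable, $\Pi(\cdot,L)$ has only one maximizer.*

By Lemma 2(ii), the implication (a)$\Rightarrow$(b) strictly extends [4, Proposition 3]. Remark 1 in Appendix A handles utilities whose second derivative vanishes somewhere. The implication (c)$\Rightarrow$(a) concerns global optima: outside $\mathcal M_4$, some risk-averse utility makes two different premiums yield the same positive maximal profit.

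Neither a log-concave density nor an increasing hazard rate can replace (a). The density proportional to $e^{-\theta}$ has both properties, but $K(\theta)=(1-\theta)/(1-e^{\theta-1})$ is strictly decreasing.

*5.3. Nonincreasing Absolute Risk Aversion*

To go beyond $\mathcal M_4$, one must therefore restrict preferences.

**Theorem 2.** *If $U\in\mathcal U_2$ and $\theta(1-\theta)H(\theta)$ is nondecreasing on $(0,1)$, the pricing problem is well behaved for every $R\in(0,L]$.*

*Proof —* We have $K\varphi=h\cdot(\varphi/\theta)$. This is strictly increasing by Lemma 3(ii), so Lemma 3(iii) applies. □

The theorem applies, for instance, to all logit-normal distributions, since the normal distribution has an increasing hazard rate.

## 6. Choice of the Indemnity: Uniqueness of the Whole Contract

The insurer now maximizes $\Pi$ over both $\theta$ and $R$. Theorem 1 has no analogue here.

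**Proposition 1.** *For every $\mu$, there is $U\in\mathcal U_1$ for which the market is profitable and at least two contracts are optimal.*

Uniqueness is restored in $\mathcal U_3$, where a logarithmic change of variables reveals a concave problem. This change of variables is the standard one of geometric programming [3, Section 4.5].

**Theorem 3.** *Let $U\in\mathcal U_3$ and $\mu\in\mathcal M_6$, and assume that the market is profitable.*

(i) *In the coordinates $(\ln P,\ln(R-P))$, the set of contracts with positive profit is convex, and the logarithm of the profit is strictly concave on it.*

(ii) *There is exactly one optimal pair $(\theta^*,R^*)$, and $R^*<L$. It is the only point of $(0,1)\times(0,L)$ with positive profit that satisfies both (2) and $\partial_R\bar P(\theta,R)=A(\theta)$.*

The two necessary conditions of [4, Lemma 6] are thus sufficient among profitable contracts.

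## 7. The Case of a Beta Distribution

Let $f$ be proportional to $\theta^{\alpha-1}(1-\theta)^{\beta-1}$, with $\alpha,\beta>0$.

**Proposition 2.**

(i) *The function $K$ is strictly increasing if $\alpha>1$, constant if $\alpha=1$, and strictly decreasing if $\alpha<1$. Its limit at $1$ is $\beta$.*

(ii) *Every Beta distribution belongs to $\mathcal M_5\cap\mathcal M_6$.*

(iii) *If $\alpha>1$, then $A''>0$ on $(0,1)$.*

The monotonicity in (i) is known [1, Proposition 2], and its short proof is included for completeness. Part (iii) settles [4, Conjecture 1].

**Corollary 1.** *Let $\mu$ be a Beta distribution.*

(i) *The optimal premium is unique for every $U\in\mathcal U_1$ and every profitable $R$ if and only if $\alpha\ge1$.*

(ii) *If $U\in\mathcal U_2$, then $R$ is profitable if and only if $\Xi(R)<\beta/(\beta+1)$. The optimal premium is then unique.*

(iii) *If $U\in\mathcal U_3$, the market is profitable if and only if $U'(W_0)/U'(W_0-L)<\beta/(\beta+1)$. The optimal contract is then unique.*

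*Proof —* Combine Proposition 2 with Lemma 2(i) and Theorems 1–3. For (iii), note that $\inf_R\Xi(R)=U'(W_0)/U'(W_0-L)$ by concavity. □

The threshold in (iii) is the single-contract counterpart of the no-trade condition of [8]. The numerical study in [4] combines CARA utilities with all Beta distributions. By Corollary 1, the insurer's optimum in that study is unique wherever its profit is positive, with either a given or a free indemnity.

## 8. Conclusion

At profitable indemnities, the community-rated premium is unique for all smooth risk-averse preferences exactly when the accident intensity has a nondecreasing hazard rate. Standard restrictions on risk aversion extend uniqueness to all Beta distributions and to the choice of the indemnity. The hypotheses of Theorems 2 and 3 are only shown to be sufficient. We have not addressed whether a welfare-maximizing regulator always chooses a larger indemnity than the insurer, as the computations in [4] suggest.

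## Appendix A. Proofs

We use three classical facts.

- **(F1)** If a function is jointly continuous and has a unique maximizer over a fixed compact set for each value of a parameter, this maximizer is continuous in the parameter.
- **(F2)** The Bernstein polynomials of a continuous, nondecreasing, concave function on a compact interval are nondecreasing and concave, keep its endpoint values, and converge to it uniformly.
- **(F3)** If differentiable concave functions converge pointwise on an open interval to a differentiable function, their derivatives converge to its derivative [13, Theorem 25.7].

**Proof of Lemma 1** — Fix $R$ and view everything as a function of $P\in[0,R]$. Let $w_1=W_0-P$ and $w_2=W_0-L+R-P\le w_1$. Put $u_i=U'(w_i)$ and $\lambda_i=\lambda(w_i)$. With $\ell=\ell(P)$ and $g=g(R-P)$, the derivatives in $P$ are
$$\ell'=u_1,\qquad g'=-u_2,\qquad u_i'=\lambda_iu_i.$$
Set $S=\ell+g>0$ and $N=u_1g+u_2\ell>0$. Then $\partial_P\bar\theta=N/S^2$, and
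$$N'=\lambda_1u_1g+\lambda_2u_2\ell>0,\qquad S'=u_1-u_2\le0.$$
Hence $\vartheta'>0$ and $\vartheta''>0$. The endpoint values follow from (1). At $P=R$ we have $g=0$, so $\vartheta'(1)=Ru_2/\ell=1/\Xi(R)$, which exceeds $1$ by strict convexity. This proves (i).

If $U\in\mathcal U_2$, then $\lambda_i'\ge0$ and $\lambda_2\ge\lambda_1$. Therefore
$$N''=(\lambda_1'+\lambda_1^2)u_1g+(\lambda_2'+\lambda_2^2)u_2\ell+(\lambda_2-\lambda_1)u_1u_2\ \ge\ \lambda_1^2u_1g+\lambda_2^2u_2\ell.$$
The Cauchy–Schwarz inequality gives $NN''\ge(N')^2$, so $\ln N$ is convex. Moreover $S''=\lambda_1u_1-\lambda_2u_2\le0$, so $-2\ln S$ is convex. Adding the two proves (ii). □

**Proof of Lemma 2** — Let $\psi(\theta)=(1-A(\theta))/(1-\theta)\in(0,1)$ be the slope of the chord of $A$ between $\theta$ and $1$. We have $KQ=(1-\theta)f$ and $[(1-\theta)Q]'=-(1+K)Q$. Together with $A'=H\,(A-\theta)$, this gives
$$\psi(\theta)=\frac{\int_\theta^1KQ\,dx}{\int_\theta^1(1+K)Q\,dx},\qquad A'=K(1-\psi).\tag{A.1}$$
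Thus $\psi(\theta)$ is a weighted average of $K/(1+K)$ over $(\theta,1)$. Letting $\theta\to1$ proves (i).

If $A$ is convex, then $A'$ and $\psi$ are nondecreasing, and so is $K=A'/(1-\psi)$.

For the converse, take $K(\theta)=1+\max(\theta-\frac12,0)^2$, that is, $Q(\theta)=\exp(-\int_0^\theta K(x)(1-x)^{-1}dx)$. This measure is in $\mathcal M_4$. On $(0,\frac12)$, (A.1) gives $\psi>\frac12$ and $A'=1-\psi$. Hence $\psi'=(\psi-A')/(1-\theta)>0$ there, and $A'$ is strictly decreasing. □

**Proof of Lemma 3** — (i) Write
$$\varphi=\frac1{p'}\Big(1-\frac{1-p}{1-\theta}\Big).$$
By strict concavity, the chord slope $(1-p)/(1-\theta)$ decreases strictly from $1$ to $p'(1)=\Xi(R)$. The factor $1/p'$ is positive and increasing. This proves (i), and shows that $\varphi(1^-)=(1-\Xi(R))/\Xi(R)$.

(ii) With $\theta=\vartheta(y)$, we have
$$\frac{\varphi(\theta)}\theta=\frac{(y-\vartheta)\vartheta'}{\vartheta(1-\vartheta)}=E_1-E_2,\qquad E_1=\frac{y\vartheta'}{\vartheta},\quad E_2=\frac{(1-y)\vartheta'}{1-\vartheta}.$$
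Fix $y\in(0,1)$, and put $\varrho=\vartheta''(y)/\vartheta'(y)>0$, $a=\varrho y$ and $b=\varrho(1-y)$. It suffices to show that $E_1'(y)>\varrho/2>E_2'(y)$. Logarithmic differentiation gives
$$\frac{E_1'}\varrho=\frac{E_1(1+a-E_1)}a,\qquad \frac{E_2'}\varrho=\frac{E_2(b-1+E_2)}b.\tag{A.2}$$
By Lemma 1(ii), $\vartheta'(x)\ge\vartheta'(y)e^{\varrho(x-y)}$ for all $x\in[0,1]$. Integrating over $[0,y]$ and over $[y,1]$ gives the upper bounds in
$$1\le E_1\le\frac a{1-e^{-a}},\qquad 0\le E_2\le\frac b{e^b-1}.$$
The bound $E_1\ge1$ follows from the convexity of $\vartheta$.

The first expression in (A.2) is concave in $E_1$. At the two ends of the range of $E_1$, it equals
$$1\qquad\text{and}\qquad\frac{1-e^{-a}-ae^{-a}}{(1-e^{-a})^2}=\frac12+\frac{\sinh a-a}{2(\cosh a-1)}.$$
It therefore exceeds $\frac12$ throughout. The second expression is convex in $E_2$. At the two ends of the range of $E_2$, it equals
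$$0\qquad\text{and}\qquad\frac{be^b-e^b+1}{(e^b-1)^2}=\frac12-\frac{\sinh b-b}{2(\cosh b-1)}.$$
It therefore stays below $\frac12$.

(iii) The limit of $K\varphi$ at $1$ is $K_1(1-\Xi(R))/\Xi(R)$. By Lemma 2(i), this exceeds $1$ exactly when $\Xi(R)<A'(1)$. Note also that $\Pi(0,R)=-RA(0)<0=\Pi(1,R)$.

If the limit is at most $1$, then (3) shows that $\Pi(\cdot,R)$ increases strictly to $0$. So $R$ is not profitable.

Otherwise $K\varphi>1$ near $1$. We also have $K\varphi<1$ somewhere, because $\Pi(0,R)<\Pi(1,R)$. Hence $K\varphi=1$ at exactly one point $\theta_R^*$. The profit increases strictly before this point and decreases strictly to $0$ after it. It is thus positive on $[\theta_R^*,1)$ and has exactly one zero $\hat\theta_R$ in $(0,\theta_R^*)$.

Finally, (2) reads $p-p'/H=\theta$, which is equivalent to $K\varphi=1$. At its solution, $\epsilon=-p/(p-\theta)<-1$. □

**Proof of Theorem 1** — Under (a), $K\varphi$ is strictly increasing by Lemma 3(i), and Lemma 3(iii) gives (b). Clearly (b) implies (c).

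Assume (c), and fix $0<a<b<1$. We prove that $K(a)\le K(b)$ by deforming the utility so that the optimum travels from above $b$ to below $a$.

*Step 1: attainable willingness-to-pay.* Let $\mathcal P$ be the convex set of $\mathcal C^2$ functions $p$ on $[0,1]$ with $p(0)=0$, $p(1)=1$, $p'>0$ and $p''<0$. For $p\in\mathcal P$, define $U(W_0-Ly)=-p^{-1}(y)$. Then $U\in\mathcal U_1$, and (1) gives $\bar P(\theta,L)=Lp(\theta)$. By (c), the function $Q\,(p-A)$ has a unique maximizer whenever $p\in\mathcal P$ and its maximum is positive.

*Step 2: a path of profitable markets.* For $n\ge2$, let $\eta_n=1-A(1-1/n)\in(0,1/n)$. Choose $p_{n,0}$ and $p_{n,1}$ in $\mathcal P$ at uniform distance less than $\eta_n$ from
$$\min\Big(\frac{n\theta}{n-1},1\Big)\qquad\text{and}\qquad\min(n\theta,1),$$
respectively. To do so, apply (F2) and take a convex combination with a small weight on $\log_2(1+\theta)$. Both chosen functions exceed $A$ at $1-1/n$. So does
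$$p_{n,t}=(1-t)p_{n,0}+t\,p_{n,1}\in\mathcal P,\qquad t\in[0,1].$$
Thus $\pi_{n,t}=Q\,(p_{n,t}-A)$ has a unique maximizer $\theta_n(t)$, which is continuous in $t$ by (F1).

*Step 3: the ends of the path.* As $n\to\infty$, $p_{n,0}(\theta)\to\theta$ uniformly, and $A(\theta)-\theta$ has a positive minimum on $[0,b]$. Hence, for large $n$, $\pi_{n,0}<0$ on $[0,b]$ and $\theta_n(0)>b$.

The function $T_0=Q\,(1-A)=\int_\theta^1(1-x)f\,dx$ is strictly decreasing. On $[a,1]$ we have $\pi_{n,1}\le T_0(a)$, whereas $\pi_{n,1}(a/2)\to T_0(a/2)>T_0(a)$. Hence $\theta_n(1)<a$ for large $n$.

Applying the intermediate value theorem twice, we find $t_n<s_n$ with $\theta_n(t_n)=b$ and $\theta_n(s_n)=a$.

*Step 4: passing to the limit.* Along a subsequence, $t_n\to t$ and $s_n\to s\ge t$. On $(0,1)$, the functions $p_{n,t_n}$ converge to $(1-t)\theta+t$. By (F3), their derivatives converge to $1-t$. The first-order condition
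$$p_{n,t_n}'(b)=H(b)\,[p_{n,t_n}(b)-b]$$
becomes $1-t=tK(b)$ in the limit. In the same way, $1-s=sK(a)$. Therefore
$$\frac1{1+K(b)}=t\le s=\frac1{1+K(a)},$$
which gives $K(a)\le K(b)$. □

**Remark 1.** *The implication (a)$\Rightarrow$(b) remains true if $U''<0$ is weakened to $U''\le0$ and $U''(W_0-L)<0$. The proof of Lemma 1(i) then gives $p''\le0$ and $p''(1)<0$, so the chord slope in Lemma 3(i) is still strictly decreasing. This covers every concave $U$ with nondecreasing $U''$ that is not affine on $[W_0-L,W_0]$. In the affine case, no indemnity is profitable.*

For the next two proofs, let $T_0=Q\,(1-A)$ as above, and let $T_1=QA$. A contract with premium $P$, net indemnity $I$ and critical type $\theta$ yields the profit
$$T_0(\theta)P-T_1(\theta)I,\qquad\text{where}\quad\theta g(I)=(1-\theta)\ell(P).\tag{A.3}$$
This is at most $P+I$ in absolute value. It is therefore continuous on the triangle $\{P,I\ge0,\ P+I\le L\}$, with value $0$ at the origin, and an optimal contract exists.

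**Proof of Proposition 1** — Fix $\kappa>1$ such that $c:=\kappa T_0(\frac12)-T_1(\frac12)>0$, and let $\varepsilon\in(0,L/2)$. For $k\in[1,\kappa]$, let $U_k(W_0-L+I)=g_k(I)$, where $g_k(0)=0$ and $g_k$ is continuous with slopes $\kappa$, $k$ and $1$ on $[0,\varepsilon]$, $[\varepsilon,2\varepsilon]$ and $[2\varepsilon,L]$. Then $\ell(P)\ge P$, with equality for $P\le L-2\varepsilon$.

Put $M=\theta T_0/(1-\theta)$ and $M(1)=0$. On $[0,1)$ we have $M\le\theta Q<T_1$. By (A.3), the profit at net indemnity $I$ is at most
$$V_k(I)=\max_{\theta\in[0,1]}\,[M(\theta)g_k(I)-T_1(\theta)I].$$
We have $V_k(\varepsilon)\ge c\varepsilon$. A positive value of $V_k$ is attained at some $\theta\in(0,1)$.

*Claim: the maximizers of $V_k$ lie in $\{\varepsilon,2\varepsilon\}$. The only one is $\varepsilon$ when $k=1$, and $2\varepsilon$ when $k=\kappa$.*

Where $g_k$ has slope $\kappa$, $V_k$ is linear and strictly increasing. Where $g_k$ has slope $1$, $V_k$ is strictly decreasing as long as it is positive, since $M<T_1$. It remains to exclude a maximizer in $(\varepsilon,2\varepsilon)$. Suppose there is one, attained at $\theta_0$. The affine function $I\mapsto M(\theta_0)g_k(I)-T_1(\theta_0)I$ on $[\varepsilon,2\varepsilon]$ then has an interior maximum, so it is constant and equal to $\max V_k>0$. Hence $\theta_0$ is optimal for each such $I$, and $M'(\theta_0)g_k(I)=T_1'(\theta_0)I$. Since $T_1'(\theta_0)\ne0$, $g_k(I)$ is proportional to $I$ on this interval. So is the affine function, which cannot then be a positive constant. This proves the claim.

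At a maximizer $I$ of $V_k$, the associated $\theta$ satisfies $c\varepsilon\le2\kappa\varepsilon T_1(\theta)$. It is thus bounded away from $1$, independently of $k$ and $\varepsilon$. For small $\varepsilon$, the premium $P=\theta g_k(I)/(1-\theta)$ is at most $L-2\varepsilon$, and it attains the profit $V_k(I)$. Fix such an $\varepsilon$. The net indemnity of every optimal contract for $U_k$ then maximizes $V_k$.

Let $U_{k,n}\in\mathcal U_1$ be the $n$-th Bernstein polynomial of $U_k$ plus $1/n$ times a fixed element of $\mathcal U_1$. It depends continuously on $k$. As $n\to\infty$, the utilities, and hence the profits, converge uniformly, also with respect to $k$. In particular, all these markets are profitable for large $n$.

Suppose that each of them had a unique optimal contract. Its net indemnity $I_n(k)$ would be continuous in $k$ by (F1), with $I_n(1)\to\varepsilon$ and $I_n(\kappa)\to2\varepsilon$. So $I_n(k_n)=3\varepsilon/2$ for some $k_n$. Along a subsequence, we would obtain an optimal contract for some $U_k$ with net indemnity $3\varepsilon/2$. This contradicts the claim. □

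**Proof of Theorem 3** — View $T_0$ and $T_1$ as functions of $z=\operatorname{logit}\theta\in\mathbb R$. Put $\zeta(z)=\operatorname{logit}A=\ln(T_1/T_0)$, which is increasing and, by hypothesis, convex. Put $\delta(z)=\zeta(z)-z>0$. We prove two claims and then combine them.

*Claim 1: $\ln T_0$ is concave and strictly decreasing in $z$.*

Since $dT_1=-\theta\,d\mu$ and $dT_0=-(1-\theta)\,d\mu$, we have $T_1'=e^zT_0'$. Hence $(\ln T_1)'=e^{-\delta}(\ln T_0)'$. As $\zeta'=(\ln T_1)'-(\ln T_0)'$, it follows that
$$-(\ln T_0)'=\frac{\zeta'}{1-e^{-\delta}},\qquad -(\ln T_1)'=\frac{\zeta'}{e^\delta-1}.\tag{A.4}$$
Suppose that $\delta'(z_0)=c>0$ for some $z_0$. By convexity, $\zeta'=1+\delta'\le(1+1/c)\delta'$ on $[z_0,\infty)$. Then
$$\int_{z_0}^\infty-(\ln T_1)'\,dz\le\Big(1+\frac1c\Big)\int_{\delta(z_0)}^\infty\frac{dx}{e^x-1}<\infty,$$
which contradicts $T_1\to0$. So $\delta$ is nonincreasing. The first quotient in (A.4) is therefore positive and nondecreasing, which proves the claim.

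*Claim 2: $Z(u,v)=\ln\ell(e^u)-\ln g(e^v)$ is strictly convex on the convex set $D=\{e^u+e^v\le L\}$.*

From the definition of $\lambda$,
$$\frac{\ell(P)}{P\ell'(P)}=\int_0^1\exp\Big(-\int_s^1P\lambda(W_0-tP)\,dt\Big)ds,$$
$$\frac{g(I)}{Ig'(I)}=\int_0^1\exp\Big(\int_s^1I\lambda(W_0-L+tI)\,dt\Big)ds.$$
The first is strictly decreasing in $P$, because $\lambda$ is positive and nonincreasing. The second is strictly increasing in $I$, because $U\in\mathcal U_3$. Their reciprocals are the derivatives of $\ln\ell(e^u)$ and $\ln g(e^v)$. These two functions are thus strictly convex and strictly concave, respectively, which proves the claim.

We now prove (i). A contract with positive profit has $P,I>0$. Put $u=\ln P$ and $v=\ln I$. By (A.3), its critical type has log-odds $Z(u,v)$, and its profit is
$$e^u\,T_0(Z)\,(1-e^Y),\qquad Y(u,v)=\zeta(Z(u,v))+v-u.$$
The function $Y$ is convex, since $\zeta$ is increasing and convex. So the set $\{(u,v)\in D:Y<0\}$ of contracts with positive profit is convex. On it, the logarithm of the profit is
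$$u+\ln T_0(Z)+\ln(1-e^Y).$$
The second term is strictly concave by Claims 1 and 2. The third is concave, because $x\mapsto\ln(1-e^x)$ is concave and decreasing on $(-\infty,0)$. This proves (i), and hence the uniqueness of the optimum.

Differentiating the indifference condition in (A.3), with $u_1,u_2$ as in the proof of Lemma 1, gives
$$\partial_R\bar P=\frac{\theta u_2}{\theta u_2+(1-\theta)u_1}.$$
At $R=L$ we have $u_1=u_2$, so $\partial_R\Pi=Q\,(\partial_R\bar P-A)=Q\,(\theta-A)<0$. Hence $R^*<L$.

The two equations in (ii) state that $\partial_\theta\Pi=\partial_R\Pi=0$. The map $(\theta,R)\mapsto(u,v)$ is a diffeomorphism from $(0,1)\times(0,L)$ onto the interior of $D$. By (i), the optimum is therefore the only stationary point with positive profit. □

## Appendix B. The Average Probability of Damage of a Beta Distribution

**Proof of Proposition 2** — (i) The substitution $x=\theta+(1-\theta)s$ in $Q(\theta)$ gives
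$$\frac1{K(\theta)}=\int_0^1\Big(1+s\,\frac{1-\theta}\theta\Big)^{\alpha-1}(1-s)^{\beta-1}ds.$$
Both assertions follow.

(ii) Let $\nu=\alpha+\beta$. Integrating $[x(1-x)f]'=(\alpha-\nu x)f$ over $[\theta,1]$ gives the classical identity (see [7])
$$h=\nu A-\alpha.\tag{B.1}$$
So $h$ is increasing and $\mu\in\mathcal M_5$.

For $\mathcal M_6$, let dots denote derivatives in $z=\operatorname{logit}\theta$. Put $m=A-\theta$ and $B=A(1-A)$. Then $\dot A=hm$, and the derivative of $\operatorname{logit}A$ is $\gamma=hm/B>0$. We must show that $\dot\gamma\ge0$.

Let $\mathcal V>0$ be the variance of the type conditional on $[\theta,1]$. Integrating $(x-A)[x(1-x)f]'$ by parts over $[\theta,1]$ gives $\nu\mathcal V=-hm+B-\mathcal V$. Thus $B(1-\gamma)=(\nu+1)\mathcal V$, and $\gamma<1$.

Next, $\dot h=\nu hm$ and $\dot B=(1-2A)\gamma B$. Also $\dot m=hm-\theta(1-\theta)$, where $\theta(1-\theta)=B-m(1-2A)-m^2$. Hence
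$$\frac{\dot\gamma}\gamma=(\nu+1)m+h-\frac Bm+(1-\gamma)(1-2A).$$
Substituting $m=\gamma B/h$ and using (B.1), we obtain $h\dot\gamma=J_\gamma(A)$, where
$$J_c(x)=(\nu+1)c^2x(1-x)-(1-c)(\nu x-\alpha)^2+c(1-c)(1-2x)(\nu x-\alpha).$$
For $c\in(0,1)$, $J_c$ is a concave quadratic with $J_c(\alpha/\nu)>0$.

Suppose that $\dot\gamma(z_0)<0$, and let $c=\gamma(z_0)$. Then $J_c(A)<0$ at $z_0$. Since $A$ is increasing and exceeds $\alpha/\nu$, concavity gives $J_c(A)<0$ for all $z\ge z_0$. Now $\gamma<c$ just after $z_0$. At a first return to $c$, we would have both $\dot\gamma\ge0$ and $h\dot\gamma=J_c(A)<0$, which is impossible. So $\gamma<c<1$ on $(z_0,\infty)$, and $\operatorname{logit}A-z\to-\infty$. This contradicts $A>\theta$, so $\mu\in\mathcal M_6$.

(iii) Let $\alpha>1$, and let primes denote derivatives in $\theta$. By (i) and (A.1), $K/(1+K)<\psi<\beta/(\beta+1)$. Therefore
$$0<A'=K(1-\psi)<\psi<\frac\beta{\beta+1}<\frac{\nu-1}\nu.\tag{B.2}$$
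By (B.1), $\theta(1-\theta)A'=(\nu A-\alpha)(A-\theta)$. Differentiating twice shows that, at every zero of $A''$,
$$\theta(1-\theta)A'''=2A'\,(\nu A'-\nu+1)<0.$$
If $A''(\theta_0)\le0$ for some $\theta_0$, it follows that $A''<0$ on $(\theta_0,1)$. Then $A$ is concave on $[\theta_0,1]$, so $A'(\theta_0)\ge\psi(\theta_0)$. This contradicts (B.2). □
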